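\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Adam's Discounted Regret Bound:\\
Capping the Learning Rate in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam is an instance of Follow-the-Regularized-Leader (FTRL), and \citet{Nguyen} used this fact to bound its discounted regret for all momentum factors with $\beta_1\le\sqrt{\beta_2}$.
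That proof estimates the stability of FTRL in two ways and chooses between the estimates by a case analysis.
We give a shorter, self-contained proof.
We compare Adam with a second run of FTRL whose learning rate is capped in hindsight by the current gradient.
The textbook regret bound of this run telescopes, and so does our bound on the difference between the two runs.
This yields the full theorem, on bounded and unbounded domains, with smaller constants and a weaker assumption on the step sizes.
The same argument covers $\beta_1\ge\sqrt{\beta_2}$ with exponentially decaying step sizes.
\end{abstract}

\section{Introduction}
A first-order method trains a model by repeatedly adding an update $\Delta_t$, computed from past gradients $g_0,\dots,g_{t-1}$, to its parameters.
In each coordinate, Adam \citep{KingmaBa} chooses
\begin{align}
  \Delta_t=-\alpha_t\frac{\sum_{s=0}^{t-1}\beta_1^{t-1-s}g_s}{\sqrt{\sum_{s=0}^{t-1}\beta_2^{t-1-s}g_s^2}},
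  \label{eq:adam}
\end{align}
with step sizes $\alpha_t>0$ and momentum factors $\beta_1,\beta_2\in(0,1)$.
As in \citet{Nguyen}, we assume $g_0\ne0$.

The online-to-nonconvex framework of \citet{CMO} judges such updates by their regret in an online linear problem.
\citet{AZKD} observed that the online learner behind Adam is FTRL. Indeed, put
\begin{align*}
  p=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
  v_t=\beta_1^{-t}g_t,\qquad
  S_t=\sqrt{\sum_{s=0}^t(p^sv_s)^2},\qquad
  \eta_t=\frac{\alpha_tp^{t-1}}{S_{t-1}}.
\end{align*}
Let the domain $\gX$ be $[-D,D]$ or $\R$, and let $\clip$ be the projection onto $\gX$.
The algorithm we study is
\begin{align}
  \Delta_t=\argmin_{x\in\gX}\Big\{\frac{x^2}{2\eta_t}+x\sum_{s=0}^{t-1}v_s\Big\}
  =\clip\Big(-\eta_t\sum_{s=0}^{t-1}v_s\Big),\qquad t\ge1.
  \label{eq:ftrl}
\end{align}
This is Algorithm~1 of \citet{Nguyen}, and it equals \eqref{eq:adam} when $\gX=\R$.
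Its regret against $u\in\gX$ is
\begin{align*}
  R_T(u)=\sum_{t=1}^Tv_t(\Delta_t-u),
\end{align*}
and its $\beta_1$-discounted regret is $\beta_1^TR_T(u)$.

The main theorem of \citet{Nguyen} bounds $R_T(u)$ whenever $\beta_1\le\sqrt{\beta_2}$.
The obstacle is that $\eta_t$ is fixed before $v_t$ is seen, so a single large gradient can ruin the term $\frac12\sum_t\eta_tv_t^2$ in the textbook FTRL bound.
Earlier proofs respond by reopening the FTRL analysis and refining its stability estimate.
We keep the textbook estimate and apply it with a different learning rate.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
  \item In Section~\ref{sec:small}, Theorem~\ref{thm:main} gives a bound that implies Theorem~1 of \citet{Nguyen} with its stated constants (Corollary~\ref{cor:nguyen}).
  The proof consists of the textbook FTRL bound, which we derive, and two telescoping inequalities.
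  It needs no second stability estimate, no separate treatment of large and small gradients, and no clipped gradients.
  The coefficient of the largest-gradient term drops from $7$ to $1$, and Proposition~\ref{prop:tight} shows that no smaller constant is possible.
  \item In Section~\ref{sec:large}, Theorem~\ref{thm:large} obtains the companion bound for $\beta_1\ge\sqrt{\beta_2}$ by changing the cap.
\end{itemize}

\noindent\textbf{Notations.}
We use $[T]=\{1,\dots,T\}$ and $(x)_+=\max\{x,0\}$, and we set $D=\infty$ when $\gX=\R$. Further,
\begin{align*}
  M_t=\max_{0\le s\le t}\abs{v_s},\qquad
  D_T=\max_{t\in[T]}\abs{\Delta_t},\qquad
  c=\frac{1+\sqrt2}{2}.
\end{align*}

\subsection{Related Works}
\textbf{Scale-free FTRL.}
For $p=1$ and constant $\alpha_t$, \eqref{eq:ftrl} is the scale-free FTRL of \citet{OP}.
They bound each round by the minimum of two stability estimates, and sum these minima by a case analysis with a tuned threshold.
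\citet{Nguyen} extends this argument to $p\ne1$.
Another approach is the gradient clipping of \citet{Cutkosky}.
Applied directly, as by \citet{vanErven}, it analyzes a different algorithm, namely FTRL run on the clipped gradients.
\citet[Theorem~A.1]{AZKD} adapt it to the original algorithm with $p=1$, through what they describe as a somewhat more involved analysis.

\medskip\noindent\textbf{Ideas we borrow.}
Charging a large gradient to the increase of the running maximum $M_t$ comes from \citet{OP} and \citet{Cutkosky}.
The latter also reduces to a learner that is given a bound on the next gradient in advance.
The second stability estimate of \citet{OP} compares the FTRL points with rates $\eta_t$ and $\eta_{t+1}$, and surrogate step sizes are familiar from the analysis of AdaGrad \citep{WWB}.
What we add is a comparison with a whole run of FTRL, on the same losses, at the intermediate rates \eqref{eq:cap}.
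We have not seen this argument elsewhere.

\medskip\noindent\textbf{Adam with general momentum factors.}
\citet{AC} turn discounted regret into nonconvex convergence rates for $\beta_1=\sqrt{\beta_2}$.
More general factors are treated by \citet{Xie}, who control changes of the learning rate in the manner of \citet{OP}, and by \citet{Liu} and \citet{Pang} under heavy-tailed noise.
These papers aim at convergence rates.
The only earlier proof we know of Corollary~\ref{cor:nguyen} in its full generality is that of \citet{Nguyen}; see also Remark~\ref{rem:constants}.

\section{Regret of Adam with $\beta_1\le\sqrt{\beta_2}$}
\label{sec:small}
Here $p\le1$.
We state the bound in Section~\ref{sec:statement}, prove it in Section~\ref{sec:proof}, and examine its last term in Section~\ref{sec:tight}.

\subsection{One Bound for Bounded and Unbounded Domains}
\label{sec:statement}
The bound holds for each individual sequence of gradients, so the adversary may be non-oblivious.

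\begin{theorem}\label{thm:main}
  Let $T\ge1$ and $\beta_1\le\sqrt{\beta_2}$, and suppose that $p\alpha_{t+1}\le\alpha_t$ for all $t\in[T]$.
  Put $A=\max_{t\in[T]}\alpha_t/p^{t+1}$.
  Then for all gradients $g_0\neq0,g_1,\dots,g_T$ and all $u\in\gX$, the updates \eqref{eq:ftrl} satisfy
  \begin{align}
    R_T(u)\le\frac{u^2}{\eta_{T+1}}+cAS_T+D_TM_T.
    \label{eq:main}
  \end{align}
\end{theorem}

In the original variables, this gives the result we set out to reprove.

\begin{corollary}[{\citealp[Theorem~1]{Nguyen}}]\label{cor:nguyen}
  If $\beta_1\le\sqrt{\beta_2}$ and $(\alpha_t)_t$ is non-increasing, then
  \begin{align*}
    R_T(u)\le{}&\frac{u^2}{\alpha_{T+1}\beta_1^T}\sqrt{\sum_{t=0}^T\beta_2^{T-t}g_t^2}
    +\frac{\sqrt{6\beta_2}}{2\beta_1}\left(\max_{t\in[T]}\frac{\alpha_t\sqrt{\beta_2^t}}{\beta_1^t}\right)\sqrt{\sum_{t=0}^T\beta_2^{-t}g_t^2}\\
    &+7D_T\max_{0\le t\le T}\abs{\beta_1^{-t}g_t}.
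  \end{align*}
\end{corollary}
\begin{proof}
  Since $S_T^2=\sum_{t=0}^T\beta_2^{-t}g_t^2$, the right side equals $u^2/\eta_{T+1}+\frac{\sqrt6}{2}AS_T+7D_TM_T$.
  Moreover $c<\frac{\sqrt6}{2}$, because $3+2\sqrt2<6$.
\end{proof}

\begin{remark}\label{rem:constants}
  The original proof reaches the constant $\sqrt6/2$ through the inequality $x^2/\sqrt{x^2+y}\le\sqrt2(\sqrt{x^2+y}-\sqrt y)$, which fails at $x=3$, $y=16$.
  With the correct factor $2$ in place of $\sqrt2$, that calculation gives $\sqrt3$.
  It also leaves out the contribution of $v_0$ to the FTRL identity, and bounds $\abs{\Delta_{T+1}}$ by $D_T$, a maximum over $t\le T$ only.
  Corollary~\ref{cor:nguyen} confirms that the theorem nevertheless holds as stated.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
\textbf{Proof Sketch.}
Take $p=1$.
We run FTRL a second time, replacing Adam's denominator $S_{t-1}$ by $\max\{S_{t-1},\abs{v_t}\}$.
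This run may look at $v_t$, because it exists only in the analysis.
The new denominator is within a factor $\sqrt2$ of $S_t$, so the textbook bound telescopes in $S_t$.
The new prediction is a shrunken copy of $\Delta_t$, and the shrinking changes the loss by at most $D_T(\abs{v_t}-S_{t-1})_+$, which telescopes in $M_t$.
The more obvious denominator $S_t$ would shrink too much: when all $\abs{v_t}=1$, the sum $\sum_t\abs{v_t}(1-S_{t-1}/S_t)$ grows like $\log T$ while $M_T=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\in[T]$, define
\begin{align}
  W_t=\max\{S_{t-1},\,p^t\abs{v_t}\},\qquad \gamma_t=\frac{\alpha_tp^{t-1}}{W_t},
  \label{eq:cap}
\end{align}
and set $\gamma_0=\eta_1$, $\gamma_{T+1}=\eta_{T+1}$.
From $S_t^2=S_{t-1}^2+(p^tv_t)^2$ we get $S_{t-1}\le W_t\le S_t\le\sqrt2\,W_t$.
As $\alpha_tp^{t-1}$ is non-increasing, this gives $\eta_{t+1}\le\gamma_t\le\eta_t$, and hence $\gamma_0\ge\dots\ge\gamma_{T+1}$.
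For $0\le t\le T+1$, let
\begin{align*}
  G_t(x)=\frac{x^2}{2\gamma_t}+x\sum_{s=0}^{t-1}v_s,\qquad
  y_t=\argmin_{x\in\gX}G_t(x)=\clip\Big(-\gamma_t\sum_{s=0}^{t-1}v_s\Big).
\end{align*}

\noindent\emph{Step 1: the textbook bound for $(y_t)_t$.}
This is the standard FTRL argument \citep[see][Chapter~7]{Orabona}.
For $0\le t\le T$,
\begin{align*}
  G_{t+1}(y_{t+1})&\ge G_t(y_{t+1})+v_ty_{t+1}\\
  &\ge G_t(y_t)+\frac{(y_{t+1}-y_t)^2}{2\gamma_t}+v_ty_{t+1}
  \ \ge\ G_t(y_t)+v_ty_t-\frac{\gamma_tv_t^2}{2}.
\end{align*}
The inequalities use, in order, $\gamma_{t+1}\le\gamma_t$, the optimality condition $G_t'(y_t)(y_{t+1}-y_t)\ge0$, and completing the square.
Sum over $t$, and use $y_0=0$, $G_0(y_0)=0$ and $G_{T+1}(y_{T+1})\le G_{T+1}(u)$:
\begin{align}
  \sum_{t=1}^Tv_t(y_t-u)
  \le\frac{u^2}{2\eta_{T+1}}+v_0u+\sum_{t=0}^T\frac{\gamma_tv_t^2}{2}
  \le\frac{u^2}{\eta_{T+1}}+\alpha_1S_0+\sum_{t=1}^T\frac{\gamma_tv_t^2}{2}.
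  \label{eq:textbook}
\end{align}
The last step uses $v_0u\le\frac{u^2}{2\eta_1}+\frac{\eta_1v_0^2}{2}$, $\eta_1\ge\eta_{T+1}$ and $\eta_1v_0^2=\alpha_1S_0$.

\medskip\noindent\emph{Step 2: the stability terms telescope.}
Since $v_t^2=p^{-2t}(S_t^2-S_{t-1}^2)$ and $S_t+S_{t-1}\le(\sqrt2+1)W_t$,
\begin{align}
  \frac{\gamma_tv_t^2}{2}
  =\frac{\alpha_t}{p^{t+1}}\cdot\frac{S_t+S_{t-1}}{2W_t}\,(S_t-S_{t-1})
  \le cA\,(S_t-S_{t-1}).
  \label{eq:stability}
\end{align}

\noindent\emph{Step 3: the differences between the runs telescope.}
For $\theta\in(0,1]$ and $z\ge0$ we have $\theta\min\{z,D\}\le\min\{\theta z,D\}\le\min\{z,D\}$.
The points $y_t$ and $\Delta_t$ have the same sign, so taking $\theta=\gamma_t/\eta_t=S_{t-1}/W_t$ and $z=\eta_t\abs{\sum_{s<t}v_s}$ shows that
\begin{align}
  \abs{\Delta_t-y_t}\le\Big(1-\frac{S_{t-1}}{W_t}\Big)\abs{\Delta_t}.
  \label{eq:shrink}
\end{align}
Also $p^{-t}S_{t-1}\ge M_{t-1}$, because $p\le1$. By the definition of $W_t$,
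\begin{align}
  v_t(\Delta_t-y_t)
  \le D_T\big(\abs{v_t}-p^{-t}S_{t-1}\big)_+
  \le D_T\big(\abs{v_t}-M_{t-1}\big)_+
  =D_T(M_t-M_{t-1}).
  \label{eq:gap}
\end{align}

Summing \eqref{eq:stability} and \eqref{eq:gap} over $t\in[T]$ and combining with \eqref{eq:textbook}, we get
\begin{align*}
  R_T(u)\le\frac{u^2}{\eta_{T+1}}+\alpha_1S_0+cA(S_T-S_0)+D_T(M_T-M_0).
\end{align*}
Since $\alpha_1\le cA$, this proves \eqref{eq:main}.
\end{proof}

\subsection{The last coefficient is tight}
\label{sec:tight}
The coefficient $1$ of $D_TM_T$ in \eqref{eq:main} cannot be replaced by a smaller absolute constant, even if $c$ is replaced by a larger one.

\begin{proposition}\label{prop:tight}
  Let $\gX=\R$, $p=1$ and $\alpha_t=1$, so that $A=1$.
  For all $C>0$ and $\lambda<1$, there are $T$ and $v_0,\dots,v_T$ with $R_T(0)>CS_T+\lambda D_TM_T$.
\end{proposition}
\begin{proof}
  Choose $T$ with $(1-\lambda)\sqrt T>C$, and let $v_0=\dots=v_{T-1}=1$ and $v_T=-K$.
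  Then $\Delta_t=-\sqrt t$ for $t\in[T]$, so $D_T=\sqrt T$.
  As $K\to\infty$, we have $R_T(0)/K\to\sqrt T$, whereas $(CS_T+\lambda D_TM_T)/K\to C+\lambda\sqrt T<\sqrt T$.
\end{proof}

\section{Regret of Adam with $\beta_1\ge\sqrt{\beta_2}$}
\label{sec:large}
For $p\ge1$, \citet{Nguyen} takes $\alpha_t=\alpha/p^{t-1}$, so that $\eta_t=\alpha/S_{t-1}$.
Our argument carries over once the factor $p^t$ is removed from the cap.

\begin{theorem}\label{thm:large}
  Let $T\ge1$, $\beta_1\ge\sqrt{\beta_2}$ and $\alpha_t=\alpha/p^{t-1}$ with $\alpha>0$.
  For all $u\in\gX$, the updates \eqref{eq:ftrl} satisfy
  \begin{align*}
    R_T(u)\le\Big(\frac{u^2}{\alpha}+c\alpha\Big)\sqrt{\sum_{t=0}^T\beta_2^{-t}g_t^2}+D_T\max_{0\le t\le T}\abs{\beta_1^{-t}g_t}.
  \end{align*}
\end{theorem}

\begin{remark}
  This is the bound of \citet[Section~3]{Nguyen}, with $c$ and $1$ in place of $\sqrt6/2$ and $7$.
  The sum is printed there as starting from $t=1$, but the accompanying proof and remark start it from $t=0$, as we do.
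\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
  For $t\in[T]$, put $W_t=\max\{S_{t-1},\abs{v_t}\}$, $\gamma_t=\alpha/W_t$ and $Q_t=(S_{t-1}^2+v_t^2)^{1/2}$.
  Define $\gamma_0$, $\gamma_{T+1}$ and $y_t$ as before.
  Then $S_{t-1}\le W_t\le Q_t\le\sqrt2\,W_t$, and $p\ge1$ gives $Q_t\le S_t$ and $S_{t-1}\ge M_{t-1}$.
  In particular $\eta_{t+1}\le\gamma_t\le\eta_t$ and $\gamma_t/\eta_t=S_{t-1}/W_t$, which is all that \eqref{eq:textbook} and \eqref{eq:shrink} require.
  The two telescoping inequalities become
  \begin{align*}
    \frac{\gamma_tv_t^2}{2}&=\alpha\,\frac{Q_t+S_{t-1}}{2W_t}\,(Q_t-S_{t-1})\le c\alpha\,(S_t-S_{t-1}),\\
    v_t(\Delta_t-y_t)&\le D_T\big(\abs{v_t}-S_{t-1}\big)_+\le D_T(M_t-M_{t-1}).
  \end{align*}
  Sum them over $t\in[T]$, combine with \eqref{eq:textbook}, and use $\alpha_1=\alpha\le c\alpha$.
\end{proof}

\section{Conclusion and Future Works}
Both regret upper bounds of \citet{Nguyen} follow from the textbook analysis of FTRL, applied to a run whose learning rate is capped in hindsight.
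The term $D_TM_T$ pays for the difference between Adam and that run, and its coefficient is the best possible.
We have not determined the best constant in front of $AS_T$.
It would also be useful to extend the comparison to $\beta_1>\sqrt{\beta_2}$ with constant step sizes, where the rates $\eta_t$ need not be monotone.

\begin{thebibliography}{99}

\bibitem[Ahn and Cutkosky(2024)]{AC}
K.~Ahn and A.~Cutkosky.
Adam with model exponential moving average is effective for nonconvex optimization.
In \emph{NeurIPS}, 2024. arXiv:2405.18199.

\bibitem[Ahn et~al.(2024)]{AZKD}
K.~Ahn, Z.~Zhang, Y.~Kook, and Y.~Dai.
Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise.
In \emph{ICML}, 2024. arXiv:2402.01567.

\bibitem[Cutkosky(2019)]{Cutkosky}
A.~Cutkosky.
Artificial constraints and hints for unbounded online learning.
In \emph{COLT}, 2019.

\bibitem[Cutkosky et~al.(2023)]{CMO}
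A.~Cutkosky, H.~Mehta, and F.~Orabona.
Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion.
In \emph{ICML}, 2023.

\bibitem[Kingma and Ba(2015)]{KingmaBa}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization.
In \emph{ICLR}, 2015.

\bibitem[Liu(2026)]{Liu}
Z.~Liu.
Adam converges in nonsmooth nonconvex optimization.
arXiv:2606.22326, 2026.

\bibitem[Nguyen(2026)]{Nguyen}
Q.~Nguyen.
How to set $\beta_1,\beta_2$ in Adam: An online learning perspective.
In \emph{ALT}, 2026. arXiv:2510.03478.

\bibitem[Orabona(2019)]{Orabona}
F.~Orabona.
A modern introduction to online learning.
arXiv:1912.13213, 2019.

\bibitem[Orabona and P\'al(2018)]{OP}
F.~Orabona and D.~P\'al.
Scale-free online learning.
\emph{Theoretical Computer Science}, 716:50--69, 2018. arXiv:1601.01974.

\bibitem[Pang(2026)]{Pang}
Y.~Pang.
The convergence behavior of Adam under heavy-tailed noise.
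arXiv:2607.27383, 2026.

\bibitem[van Erven(2021)]{vanErven}
T.~van Erven.
Why FTRL is better than online mirror descent.
Blog post, 2021. Cited as described in \citet[Appendix~A]{AZKD}.

\bibitem[Ward et~al.(2019)]{WWB}
R.~Ward, X.~Wu, and L.~Bottou.
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
In \emph{ICML}, 2019.

\bibitem[Xie et~al.(2026)]{Xie}
Y.-F. Xie, Y.-J. Zhang, P.~Zhao, and Z.-H. Zhou.
Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer.
In \emph{ICML}, 2026. arXiv:2602.08372.

\end{thebibliography}

\end{document}
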